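# Proper Trajectories of Differential Inclusions and the Osgood Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng's estimate of the Clarke normal cone to a reachable set applies to proper trajectories, which are those determined by their terminal points. We determine which moduli of continuity guarantee that such trajectories exist. We treat autonomous inclusions in \(\mathbb R^n\), \(n\ge2\), with symmetric velocity sets \(C^2\)-close to the unit ball, where the gradient of the Hamiltonian has a concave modulus \(\omega\). If \(\int_0^1dr/\omega(r)=\infty\), every time-optimal trajectory from a point, stopped before its end, is proper. For every other \(\omega\) we construct an inclusion of this kind with no proper trajectory, whatever the initial set and the horizon. It defines a reversible Finsler metric in which any two distinct points are joined by continuum many shortest arcs.

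**Key Words.** Differential inclusion, Reachable set, Proper trajectory, Osgood condition, Finsler metric.

**AMS Classification.** 49K21, 34A60, 53C22.

## 1. Introduction

Let \(R(T)\) be the set of points reached at time \(T\) by the trajectories of
\[
(D)\qquad x'(t)\in F(x(t)),\quad x(0)\in C_0,
\]
and let \((P_D)\) be the problem of minimizing \(g(x(T))\) over the trajectories that end in \(C_1\). Zheng [13] obtains second-order necessary conditions for \((P_D)\) by treating it as a problem on \(R(T)\cap C_1\). The constraint qualification rests on an estimate of the Clarke normal cone to \(R(T)\) in terms of Hamiltonian adjoint arcs [13, Theorem 2]. That estimate is proved for *proper* trajectories. Other solutions are handled by adding a state variable.

For smooth problems one expects nonuniqueness to be exceptional (see [2]). We ask how much regularity is needed for proper trajectories to exist at all. For a concave modulus of continuity \(\omega\) of the gradient of the Hamiltonian, the answer is Osgood's condition
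\[
(O)\qquad \int_0^1\frac{dr}{\omega(r)}=\infty .
\]
Sufficiency follows from standard results (Theorem 1). Our main result is the converse (Theorems 6 and 7). Whenever (O) fails and \(n\ge2\), there is an inclusion with modulus \(\omega\) none of whose trajectories is proper. Its velocity sets are symmetric, and their principal curvatures are as close to 1 as we wish. Thus a modulus equal to \(r\log(1/r)\) near 0 guarantees proper trajectories, while \(r\log(1/r)(\log\log(1/r))^2\) does not. In the latter example the Hamiltonian is \(C^{1,\alpha}\) for every \(\alpha<1\).

The closest earlier work concerns geodesics. Shortest arcs of \(C^{1,1}\) Riemannian metrics are locally unique [10]. Hartman and Wintner [8] gave \(C^{1,\alpha}\) metrics, \(\alpha<1\), for which this fails near the points of one line (see also [11]). Banaji [1] calls a metric space *multigeodesic* if any two distinct points are joined by more than one shortest arc. His examples include a Laakso space and \(L^1\) spaces, and he proves that no finite-dimensional normed space is multigeodesic. Our metric is multigeodesic although it is an arbitrarily small perturbation of the Euclidean one. It may also be compared with Lavrentieff's differential equation, which has nonunique solutions through every point [9]. Our perturbations are localized in direction as well as position, and we make no claim about Riemannian metrics.

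Several ideas are borrowed. Forcing geodesics to share segments is suggested by confluence in random metrics [6]. The series in Section 5 is an anisotropic form of the classical construction of a function with bounded pure and unbounded mixed second derivatives (compare [5, Problem 4.9]). Arrival in finite time under an integral condition is familiar from dead-core problems (compare [12]).

Sections 2–4 fix the setting and treat the case (O). Sections 5 and 6 force shortest arcs onto finitely many segments. Section 7 splits such segments into two routes of equal length, and Section 8 repeats the process at all scales. Section 9 returns to \((P_D)\).

## 2. Background Material

Let \(F\) be bounded and Lipschitz, with nonempty compact convex values. We use the following terms.

- The *Hamiltonian* is \(H(x,p)=\max\{\langle p,v\rangle: v\in F(x)\}\).
- A trajectory \(x\) of \((D)\) is *proper* [13] if every sequence of trajectories \(x_k\) with \(x_k(T)\to x(T)\) has a subsequence converging uniformly to \(x\). A proper trajectory is the only one that ends at \(x(T)\). The converse holds for compact \(C_0\), since the set of trajectories is then compact.
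- A *modulus* is a continuous, concave, nondecreasing function \(\omega\) on \([0,\infty)\) that vanishes only at 0. We put
\[
[f]_\omega=\sup_{0<|z-z'|\le1}\frac{|f(z)-f(z')|}{\omega(|z-z'|)} .
\]

Two classical results are needed.

- If a trajectory ends on the boundary of \(R(T)\), and \(C_0\) is closed, then a nowhere vanishing arc \(p\) satisfies \((-p',x')\in\partial H(x,p)\) a.e. [3, Section 3.5].
- If a vector field locally has modulus \(C\omega\) and (O) holds, then its initial value problems have unique solutions [7, Chapter III].

The letters \(c,C\) denote positive constants that may change from line to line, and \(A\asymp B\) means \(cB\le A\le CB\). The open Euclidean ball is written \(B(z,\rho)\).

## 3. Hypotheses

Fix \(n\ge2\), a modulus \(\omega\), and \(0<\varepsilon_0\le1/10\). Let \(\mathcal X\) be the Banach space of \(C^1\) functions \(f(x,p)\), \(p\ne0\), that are even and positively homogeneous of degree one in \(p\), have \(f_{pp}\) continuous, and have finite norm
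\[
\|f\|=\sup\big(|f|+|\nabla f|+|f_{pp}|\big)+[\nabla f]_\omega .
\]
Here \(\nabla\) is the gradient in \((x,p)\). The norm, and uniform convergence of Hamiltonians, refer to the set \(\mathbb R^n\times\{1/2\le|p|\le2\}\). Our hypothesis is:

**(A)** \(H=|p|+f\), where \(f\in\mathcal X\) and \(\|f\|<\varepsilon_0\).

For \(|p|=1\), the eigenvalues of \(H_{pp}\) on \(p^\perp\) then lie between \(1-\varepsilon_0\) and \(1+\varepsilon_0\). So \(H(x,\cdot)\) is the support function of a symmetric convex body \(F(x)\) whose principal radii of curvature lie in that range. The multifunction \(F\) satisfies hypotheses (H1) and (H2) of [13].

The gauge
\[
L(x,v)=\max\{\langle p,v\rangle:H(x,p)=1\}
\]
defines a length \(\int L(x,x')\,dt\). The associated distance \(d_H\) is the minimum time function. A *shortest arc* is a nonconstant compact arc that realizes this distance. Parametrized by length, it is a time-optimal trajectory. We record three standard facts.

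**(F1)** The Euclidean length of a shortest arc is at most twice the Euclidean distance between its ends. Define the *core* of a ball \(U\) to be the concentric ball with one tenth of the radius. Shortest arcs between points of the core then lie in \(U\) and depend only on \(H\) over \(U\).

**(F2)** If \(H_\nu\to H\) uniformly, a sequence of \(H_\nu\)-shortest arcs whose ends converge to distinct points has a subsequence converging uniformly to an \(H\)-shortest arc. Here arcs are parametrized proportionally to length on \([0,1]\).

**(F3)** Where \(H\) is smooth, the lift \((x,L_v(x,x'))\) of a shortest arc solves Hamilton's equations. Locally uniformly in that region, for \(H(x,p)=L(x,v)=1\),
\[
1-\langle p,v\rangle\asymp|v-H_p(x,p)|^2\asymp|p-L_v(x,v)|^2. \tag{1}
\]

Let \(\mathcal X_0\) be the closure in \(\mathcal X\) of its smooth elements with compact support in \(x\). Let \(\mathcal H\) be the set of Hamiltonians that satisfy (A) with \(f\in\mathcal X_0\). Multiplication by a smooth function of \(x\) that is constant outside a compact set is a bounded operator on \(\mathcal X_0\).

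## 4. Proper Trajectories Under the Osgood Condition

**Theorem 1.** *Assume (A) and (O). Let \(\bar x\) be time-optimal on \([0,T']\), and let \(0<T<T'\). Then the restriction of \(\bar x\) to \([0,T]\) is proper for \(C_0=\{\bar x(0)\}\).*

**Proof.** Let \(x\) be a trajectory with \(x(T)=\bar x(T)\). Continue it by \(\bar x\) up to a time \(T''\in(T,T')\). The point \(\bar x(T'')\) is on the boundary of \(R(T'')\), because later points of \(\bar x\) lie outside that set. Hence \(x\) and \(\bar x\) solve Hamilton's equations with nonvanishing adjoint arcs \(p\) and \(\bar p\).

At a time in \((T,T'')\), both covectors are outer normals to \(F(\bar x)\) at \(\bar x'\). After rescaling \(p\), they agree at that time. Osgood's theorem gives \(x=\bar x\). \(\square\)

**From now on we assume that (O) fails.**

## 5. A Saddle with Finite Approach Time

The Hamiltonian \(\frac12|\pi|^2+m\langle\zeta,\pi\rangle\) has a saddle of rate \(m\), while its Hessian in \(\pi\) does not depend on \(m\). We let \(m\) grow as the origin is approached.

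The numbers \(\mu_j=e^j\omega(e^{-j})\), \(j\ge1\), are nondecreasing, and \(\sum1/\mu_j<\infty\). Choose positive \(w_j\uparrow\infty\) with \(\sum w_j/\mu_j<\infty\), and define
\[
\frac1{\alpha_j}=\sum_{i\ge1}\frac{w_i}{\mu_i}\Big(\frac{\min(i,j)}{\max(i,j)}\Big)^{1/2}.
\]
Then, for \(i\le j\),
\[
c\le\alpha_j\le C\sqrt j,\qquad \sqrt{i/j}\le\frac{\alpha_j}{\alpha_i}\le\sqrt{j/i},\qquad \sum_j\frac1{j\alpha_j}<\infty,\qquad j\alpha_j=o(\mu_j). \tag{2}
\]
The third property follows by exchanging the sums. The fourth follows by keeping only the terms with \(j/2\le i\le j\). The second implies
\[
\sum_{j=\nu}^l\alpha_j\asymp(l-\nu+1)\alpha_l\qquad(l\ge\nu). \tag{3}
\]

Fix a smooth nonincreasing function \(\chi\) equal to 1 on \([0,1]\) and to 0 on \([2,\infty)\). For a large integer \(\nu\) put
\[
\sigma=2\nu e^{-\nu},\qquad\lambda=\sqrt\nu,\qquad\delta=\lambda\sigma,\qquad\varepsilon=\delta^2 .
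\]
For \(\zeta,\pi\in\mathbb R^{n-1}\) and \(r=|\zeta|\), define
\[
G(\zeta,\pi)=\sum_{j\ge\nu}\alpha_j\,\chi(e^jr)\,\chi(e^j|\pi|/j)\,\langle\zeta,\pi\rangle,\qquad m(r)=\sum_{j\ge\nu}\alpha_j\chi(e^jr),
\]
\[
\beta(r)=r(\lambda+m(r)),\qquad\tau(h)=\int_0^h\frac{dr}{\beta(r)} .
\]
The products \(rm(r)\) and \(m(r)\zeta\) are taken to be zero at \(r=0\).

**Theorem 2.** *The following hold as \(\nu\to\infty\) through a suitable sequence, with constants independent of \(\nu\).*

*(a) \(G\) vanishes unless \(r\le\sigma/\nu\) and \(|\pi|\le\sigma\). The functions \(\nabla G\) and \(G_{\pi\pi}\) are continuous, \(|\nabla G|\le C\nu\sigma\), and \(\sup|G_{\pi\pi}|+[\nabla G]_\omega\to0\).*

*(b) \(rm(r)\le\sigma\), \(|G|\le rm(r)|\pi|\), and \(|G_\pi|\le Crm(r)\).*

*(c) \(G(\zeta,-tm(r)\zeta)\le-ct\,r^2m(r)^2\) for \(0\le t\le1\).*

*(d) \(\beta(r')\le C\beta(r)\) whenever \(r'\le2r\), and \(\tau(\sigma)\to0\).*

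**Proof.** The \(j\)th term of \(G\) has gradient at most \(Cj\alpha_je^{-j}\). Its \(\zeta\zeta\), \(\zeta\pi\), and \(\pi\pi\) derivatives are at most \(Cj\alpha_j\), \(C\alpha_j\), and \(C\alpha_j/j\), respectively. The first of these vanishes unless \(1\le e^jr\le2\), and the last vanishes unless \(1\le e^j|\pi|/j\le2\). Each of these two conditions holds for at most one \(j\ge\nu\).

So the series for \(G_{\pi\pi}\) converges uniformly and is \(O(\nu^{-1/2})\). The sum of the terms with \(j\le l\) has Hessian at most \(Cl\alpha_l\), and the remainder has gradient at most \(Cl\alpha_le^{-l}\). Over a distance \(h\in(e^{-l-1},e^{-l}]\), \(l\ge\nu\), the increment of \(\nabla G\) is therefore at most \(C(l\alpha_l/\mu_l)\omega(h)\). For \(h>e^{-\nu}\) we use \(|\nabla G|\le C\nu\alpha_\nu e^{-\nu}\). With (2), this proves (a), without restriction to a subsequence.

Part (b) follows term by term, since \(rm(r)\le2\sum_{j\ge\nu}\alpha_je^{-j}\).

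For (c) we may assume \(r>0\) and \(m(r)>0\). Let \(l\) be the last index that contributes to \(m(r)\), and put \(d=\lceil(l-\nu)/3\rceil\). If \(|\pi|\le rm(r)\) and \(\nu\le j\le l-d\), then (3) gives
\[
e^j|\pi|/j\le Ce^{-d}(3d+1)\alpha_l/l\le1 .
\]
So the cutoff in \(\pi\) equals 1 for these indices. If \(l-d<j\le l\), then \(j-d\ge\max(\nu,l/3)\), and the \(j\)th term of \(m(r)\) is at most \(\sqrt3\) times the \((j-d)\)th. Hence the indices \(j\le l-d\) contribute a fixed fraction of \(m(r)\). This proves (c).

For (d), let \(A_l=\lambda+\sum_{\nu\le j\le l}\alpha_j\). On \((e^{-l-1},e^{-l}]\) we have \(A_l\le\lambda+m(r)\le A_{l+1}\). By (2), \(\alpha_{\max(l,\nu)}\le CA_l\), and hence \(A_{l+k}\le C(1+k)^2A_l\) for \(k\ge0\). The first assertion follows. By (2) and (3),
\[
\tau(\sigma)\le C\Big(\frac{\log\nu}{\sqrt\nu}+\frac{\log\nu}{\alpha_\nu}+\sum_{l>2\nu}\frac1{l\alpha_l}\Big).
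\]
The middle term has lower limit zero, because \(\sum1/(l\alpha_l)\) converges and \(\sum1/(l\log l)\) does not. We take \(\nu\) in a sequence along which that term tends to zero. \(\square\)

## 6. Absorbing Arcs

**Definition.** A shortest arc \(\Gamma\) is *absorbing* if the following holds. Whenever \(\Gamma'\subset\Gamma''\) are subarcs of \(\Gamma\) and \(\Gamma'\) contains neither end of \(\Gamma''\), every shortest arc whose ends are sufficiently near those of \(\Gamma''\) contains \(\Gamma'\).

Subarcs of absorbing arcs are absorbing. Write \(x=(s,y)\), where \(s\) is any one of the coordinates. Call an arc *rising* if \(s\) is larger at its end than at its start.

**Theorem 3.** *Let \(H\in\mathcal H\) be smooth over an open set \(\Omega\), and let \(\mathcal P\) be a compact set of pairs of distinct points. Suppose that every shortest arc with ends in \(\mathcal P\) has a rising subarc in \(\Omega\). Given \(\eta>0\), there is a sequence \(H_\nu\in\mathcal H\) such that \(H_\nu=H\) outside \(\Omega\), \(\|H_\nu-H\|<\eta\), \(H_\nu\to H\) uniformly, and the following holds.*

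*If \(H_\nu^*\in\mathcal H\) agrees with \(H_\nu\) over \(\Omega\) and \(H^*_\nu\to H\) uniformly, then for large \(\nu\) every \(H_\nu^*\)-shortest arc with ends in \(\mathcal P\) contains an arc that is absorbing for \(H_\nu^*\).*

**Proof.** We may assume \(\eta<\varepsilon_0-\|H-|p|\|\). We use the notation of Section 5. All constants are independent of \(\nu\).

*Step 1. Reduction to a slab.* Let \(\gamma\) be an \(H\)-shortest arc with ends in \(\mathcal P\). It has a point \(x_\gamma\in\Omega\) at which \(s'>0\). Apply the method of characteristics with affine data on hyperplanes \(s=\text{const}\). This gives a ball about \(x_\gamma\), with closure in \(\Omega\), and a compact neighborhood \(\Xi\subset\{H=1\}\) of the lift of \(\gamma\) at \(x_\gamma\), with the following property. For each \(e\in\Xi\) there is a smooth solution \(S_e\) of
\[
H(x,\nabla S_e)=1
\]
on the ball, such that the graph of \(\nabla S_e\) contains \(e\). The functions \(S_e\) are bounded in \(C^3\), and the \(s\)-component of \(X_e=H_p(x,\nabla S_e)\) is at least \(c\).

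The extremal through \(e\) is an integral curve of \(X_e\). Write it as a graph \(y=y_e(s)\), and put \(\zeta_e(x)=y-y_e(s)\). Take \(\Xi\) and an interval \(J_\gamma\) about \(s(x_\gamma)\) so small that all arcs used below stay near the center of the ball, as (F1) permits. We also require the lift of \(\gamma\) over \(J_\gamma\) to be interior to \(\Xi\).

Shortest arcs near \(\gamma\) have subarcs with the same property. By (F2), finitely many pairs \((\Xi,J_\gamma)\) serve for all \(\gamma\). Replace their intervals by pairwise disjoint closed intervals in their interiors. We describe the perturbation for one of these, \(J=[s_0,s_1]\), and use the same \(\nu\) for all. Put \(\Xi_0=\Xi\cap\{s=s_0\}\).

A *crossing* is an \(H^*_\nu\)-shortest arc that runs within the slab \(s\in J\) from \(s=s_0\) to \(s=s_1\), and whose ends lie on the graph of one \(y_e\), \(e\in\Xi_0\).

For large \(\nu\), every \(H_\nu^*\)-shortest arc with ends in \(\mathcal P\) contains a crossing of one of the slabs. To see this, let a sequence of such arcs converge to \(\gamma\), and take subarcs traversing a slab that serves for \(\gamma\). Join their ends by \(H\)-shortest arcs. By (1), applied with the function \(S_e\) belonging to \(\gamma\), the part of \(\gamma\) over \(J\) is the only \(H\)-shortest arc between its ends. The joining arcs therefore converge to it. They are extremals, so their lifts converge too, and eventually start in \(\Xi_0\).

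Smooth dependence on initial data gives, on \(J\) and for \(e,\tilde e\in\Xi_0\),
\[
|y_e-y_{\tilde e}|+|y_e'-y_{\tilde e}'|\asymp|e-\tilde e|,\qquad|y_e''-y_{\tilde e}''|\le C|e-\tilde e|. \tag{4}
\]
For an arc parametrized by \(L\)-length, define its *defect* relative to \(e\) by
\[
E=\int\big(1-\langle\nabla S_e,x'\rangle\big)\,dt.
\]
We have \(|D\zeta_e\,X_e|\le C|\zeta_e|\). So (1) and Gronwall's inequality give, for \(t_1\le t_2\),
\[
\begin{gathered}
\int|x'-X_e|^2dt\le CE,\qquad|\zeta_e(x(t))|\le C\big(|\zeta_e(x(0))|+\sqrt E\big),\\
s(t_2)-s(t_1)\ge c(t_2-t_1)-C\sqrt E .
\end{gathered} \tag{5}
\]

*Step 2. The perturbation.* Let \(K\) and \(M\) be large constants, to be fixed below. Let \(\mathcal E\) be a maximal \(\delta/M\)-separated subset of \(\Xi_0\). By (4) there is \(R=R(K)\) such that the inequalities
\[
|\zeta_e(x)|\le\delta,\qquad|\zeta_{\tilde e}(x)|\le\delta,\qquad|\nabla S_e(x)-\nabla S_{\tilde e}(x)|\le4K\delta
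\]
at a point of the slab imply \(|e-\tilde e|\le R\delta\). Call distinct \(e,\tilde e\in\mathcal E\) *neighbors* if \(|e-\tilde e|\le R\delta\). Each \(e\) has a bounded number of neighbors.

For neighbors \(e,\tilde e\) and small \(\kappa>0\), the set where \(|y_e-y_{\tilde e}|\le\kappa\delta\) is covered by at most \(C\) intervals of length \(CM\kappa\). Indeed, by (4), on an interval of fixed length about any point of this set, the component of \(y_e'-y_{\tilde e}'\) in some fixed direction is at least \(c|e-\tilde e|\ge c\delta/M\).

We can therefore fix \(\kappa\in(0,1)\) and sets \(J_e\) in the middle half of \(J\) as follows. Each \(J_e\) is a union of boundedly many closed intervals, has measure at least \(|J|/3\), and satisfies
\[
|y_e-y_{\tilde e}|\ge\kappa\delta\quad\text{on }J_e\text{ for every neighbor }\tilde e\text{ of }e. \tag{6}
\]
Choose a smooth \(\varphi_e:\mathbb R\to[0,1]\), supported in \(J_e\) and equal to 1 at distance at least \(\delta\) from its complement, with \(|\varphi_e^{(k)}|\le C\delta^{-k}\) for \(k\le2\). The points at distance at least \(2\delta\) from the complement form boundedly many intervals, the *plateaus* of \(e\). For large \(\nu\) their total length is at least \(|J|/4\).

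Write \(\zeta=\zeta_e(x)\), \(r=|\zeta|\), and \(\xi=p-\nabla S_e(x)\), and let \(\pi\) be the \(y\)-component of \(\xi\). Define
\[
P_e(x,p)=\varphi_e(s)\,\chi(2r/\sigma)\,\chi\big(|\xi|/(K\delta)\big)\,\big(\varepsilon-\lambda^2r^2+G(\zeta,\pi)\big).
\]
Let \(P\) be the sum of the terms \(P_e(x,p)\) and \(P_e(x,-p)\) over all \(e\in\mathcal E\) and all slabs. For large \(\nu\), no term other than \(P_e(x,p)\) has support meeting the set
\[
s\in J,\qquad r\le\kappa\delta/2,\qquad|\xi|\le2K\delta. \tag{7}
\]
For a term \(P_{\tilde e}(x,p)\), such a meeting would make \(e\) a neighbor of \(\tilde e\) and violate (6) on \(J_{\tilde e}\), since \(\sigma=o(\delta)\). The reflected terms are supported where \(H_p\) has negative \(s\)-component. In particular all the supports are disjoint, and Theorem 2 gives
\[
0\le P\le\varepsilon+\sigma^2 .
\]

Put
\[
H_\nu(x,p)=\frac{H(x,p)}{1-P(x,p/H(x,p))}.
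\]
To estimate its norm, note that the cutoffs in \(P_e\) have \(k\)th derivatives \(O(\sigma^{-k})\). For \(r=O(\sigma)\), the last factor of \(P_e\) is \(O(\nu\sigma^2)\), with gradient \(O(\nu\sigma)\). Thus \(|\nabla P_e|\le C\nu\sigma\). By Theorem 2(a), the increment of \(\nabla P_e\) over a distance \(h\le\sigma\) is at most \(C\nu h+o(1)\omega(h)\). Since \(\nu=o(\omega(\sigma)/\sigma)\) by (2), and the supports are disjoint, we get \([\nabla P]_\omega\to0\).

Theorem 2(a),(b) also gives \(|P_{pp}|\le CK^{-2}+o(1)\), with \(C\) independent of \(K\). Hence \(\|H_\nu-H\|<\eta\) if \(K\) is fixed large and \(\nu\) is large. Truncating the series \(G\) gives smooth perturbations that converge in norm to \(H_\nu-H\), by the estimates of Theorem 2(a) applied to the tails. So \(H_\nu\in\mathcal H\). Also \(H_\nu\to H\) uniformly, and the gauge of \(H_\nu\) is
\[
L_\nu(x,v)=\max_{H(x,p)=1}(1-P(x,p))\langle p,v\rangle. \tag{8}
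\]

*Step 3. Two inequalities.* Fix \(e\in\mathcal E\) and a plateau \(I\), and drop the subscript \(e\) from \(S\) and \(X\). Write \(m=m(r)\). For a small constant \(\theta>0\) put
\[
\Phi(x)=\int_0^{r}\rho\, m(\rho)\,d\rho,\qquad W=(1-\varepsilon)(S-\theta\Phi).
\]
These functions are \(C^1\). The \(y\)-component of \(\nabla\Phi\) is \(m\zeta\), and
\[
0\le\Phi\le\sigma^2,\qquad|\nabla\Phi|\le Crm,\qquad|\langle\nabla\Phi,X\rangle|\le Cr^2m. \tag{9}
\]

The first inequality states that if \(\operatorname{dist}(s,I)\le\delta\) and \(r\le\kappa\delta/2\), then for all \(v\),
\[
L_\nu(x,v)-\langle\nabla W,v\rangle\ge c\,\beta(\min(r,\sigma))^2|v|. \tag{10}
\]
Let \(q=\nabla S-\theta\nabla\Phi\) and \(\hat q=q/H(x,q)\). By (9),
\[
|H(x,q)-1|\le C(\theta r^2m+\theta^2r^2m^2).
\]
The value of \(\pi\) at \(\hat q\) differs from \(-\theta m\zeta\) by a quantity of the same order. Theorem 2(b),(c) therefore gives \(G\le-c\theta r^2m^2\) at \(\hat q\), for large \(\nu\). The point \((x,\hat q)\) lies in (7), with \(|\xi|\le C\sigma\). Thus
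\[
P(x,\hat q)\le\varepsilon-Y,\qquad Y=\lambda^2\min(r,\sigma)^2+c\theta r^2m^2.
\]
Recall that \(m=0\) for \(r\ge\sigma/2\). If \(\theta\) is fixed small and \(\nu\) is large, then \(H(x,q)\le1+Y/2\). Consequently
\[
H_\nu(x,\nabla W)\le\frac{1+Y/2}{1+Y}\le1-\frac Y4 ,
\]
which proves (10).

For the second inequality, consider a graph \(y=y_e(s)+r(s)u\) over part of \(I\). Here \(u\) is a fixed unit vector, \(0\le r\le\sigma\), and \(|r'|\le\beta(r)\). We claim that its forward tangent \(v\), normalized by \(L(x,v)=1\), satisfies
\[
L_\nu(x,v)-\langle\nabla W,v\rangle\le C\beta(r)^2. \tag{11}
\]
We have \(|v-X|\le C\beta(r)\le2C\delta\), with \(C\) independent of \(K\). By (8),
\[
L_\nu(x,v)-(1-\varepsilon)\langle\nabla S,v\rangle=\max_{H(x,p)=1}\big\{(1-\varepsilon)\langle\xi,v\rangle+(\varepsilon-P)\langle p,v\rangle\big\}.
\]
By (1), \(\langle\xi,v\rangle\le C\beta(r)|\xi|-c|\xi|^2\). If \(|\xi|\ge K\delta\), the expression in braces is negative for \(K\) fixed large, because \(|\varepsilon-P|\le\delta^2\). If \(|\xi|\le K\delta\), then
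\[
|\varepsilon-P|\le C\lambda^2r^2+rm|\xi|,
\]
and the expression is at most \(C\beta(r)^2\). Finally, (9) gives \(|\langle\nabla\Phi,v\rangle|\le C\beta(r)^2\). This proves (11).

*Step 4. Absorption.* We prove that there is a constant \(C_*\ge2\) with the following property.

\((*)\) Let \(0<h\le\sigma\). Suppose that an \(H_\nu^*\)-shortest arc joins points \(x_0,x_1\) of \(\{s\in I,\ r\le h\}\), and that \(s(x_1)-s(x_0)>3C_*\tau(h)\). Then it contains the graph of \(y_e\) over
\[
[s(x_0)+C_*\tau(h),\ s(x_1)-C_*\tau(h)].
\]

Call the integral of \(L_\nu(x,x')-\langle\nabla W,x'\rangle\) the *excess* of an arc. Among arcs with the same ends, a shortest one has the least excess. Compare it with the graph that leaves \(x_0\) with \(r'=-\beta(r)\), follows \(y_e\), and reaches \(x_1\) with \(r'=\beta(r)\). Each transition occupies an \(s\)-interval of length at most \(\tau(h)\). By (11) and Theorem 2(d),
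\[
\text{excess}\le C\int_0^h\beta(r)\,dr\le Ch\beta(h). \tag{12}
\]

Since \(L_\nu\ge(1-\varepsilon-\sigma^2)L\) and \(\Phi\le\sigma^2\), the defect of the shortest arc is at most \(C\sigma\delta=o(\delta^2)\). By (5), the whole arc lies in the region where (10) holds.

Now (10), (12), and Theorem 2(d) show that the part of the arc with \(r>h/2\) has Euclidean length less than \(Ch/\beta(h)\). Hence there is a subarc whose ends satisfy \(r\le h/2\), with their \(s\)-coordinates moved inward by at most \(Ch/\beta(h)\).

Repeat this with \(h_j=2^{-j}h\). Each end moves in total by at most
\[
C\sum_{j\ge0}\frac{h_j}{\beta(h_j)}\le C_*\tau(h),
\]
which fixes \(C_*\). There is thus room for the comparison graph at every step. The intersection of the nested subarcs has excess zero, so \(r=0\) on it by (10). This proves \((*)\).

Since \(\tau(h)\to0\) as \(h\to0\), property \((*)\) shows that the graph of \(y_e\) over any closed interval interior to \(I\) is a shortest arc and is absorbing.

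*Step 5. Every crossing is absorbed.* Let \(x\) be a crossing, parametrized by \(L\)-length on \([0,\ell]\). Its ends lie on the graph of some \(y_{e_0}\), \(e_0\in\Xi_0\). Let \(\ell_0\) be the \(L\)-length of that graph over \(J\). The defect of \(x\) relative to \(e_0\) is \(E=\ell-\ell_0\ge0\).

Choose \(e\in\mathcal E\) with \(|e-e_0|\le\delta/M\). Let \(\psi\) be a fixed smooth function equal to 1 on the middle half of \(J\) and to 0 at its ends. The first variation at \(y_{e_0}\) vanishes, so the graph of \(y_{e_0}+\psi(y_e-y_{e_0})\) has \(L\)-length at most \(\ell_0+C\varepsilon/M^2\).

We have \(L_\nu\le L\) everywhere. By (11), \(L_\nu\le(1-\varepsilon)L\) along this graph over the plateaus of \(e\), which saves at least \(c\varepsilon\). Neither \(c\) nor \(C\) depends on \(M\) or \(\kappa\). Fixing \(M\) large, we find that the crossing has \(L_\nu\)-length at most \(\ell_0-c_0\varepsilon\), with \(c_0>0\).

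Put \(p(t)=L_v(x(t),x'(t))\). By (8), \(L_\nu(x,x')\ge1-P(x,p)\), so
\[
E+c_0\varepsilon\le\int_0^\ell P(x,p)\,dt .
\]
Since \(P\le2\varepsilon\), we have \(E\le C\varepsilon\), and \(P(x,p)\ne0\) on a set of times of measure at least \(c_0/2\).

By (5) and Chebyshev's inequality,
\[
|\zeta_{e_0}(x)|+|x'-X_{e_0}(x)|\le C\delta
\]
outside a set of times of measure \(c_0/4\). When this inequality holds, (4) shows that only unreflected terms \(P_{\tilde e}\) with \(|\tilde e-e_0|\le C\delta\) can be nonzero. There are boundedly many such \(\tilde e\), each with boundedly many plateaus. Away from the plateaus, their supports project into boundedly many sets of diameter \(O(\delta)\). A shortest arc spends time \(O(\delta)\) in each of these, by (F1).

Hence, for some \(\tilde e\) and one of its plateaus \(I\), the crossing spends time at least \(c\) in \(\{s\in I,\ |\zeta_{\tilde e}|\le\sigma\}\). By the last inequality in (5), it has a subarc with ends in this set along which \(s\) rises by at least a fixed positive amount. Since \(\tau(\sigma)\to0\), property \((*)\) applies for large \(\nu\). \(\square\)

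## 7. Lenses

**Definition.** A shortest arc is *pinned* at a point \(a\) if it contains an absorbing arc that has \(a\) as an interior point.

Pinning is stable in the following sense.

**(F4)** Suppose that \(H_\nu\to H\) uniformly and \(H_\nu=H\) over a fixed neighborhood of \(a\). If \(H_\nu\)-shortest arcs \(\gamma_\nu\) converge to an arc \(\gamma\) pinned at \(a\) for \(H\), then \(\gamma_\nu\) is pinned at \(a\) for \(H_\nu\) when \(\nu\) is large.

Indeed, take an absorbing subarc \(\Gamma''\) of \(\gamma\) about \(a\). If it is short enough, (F1) shows that \(H_\nu\) and \(H\) have the same shortest arcs between points near \(\Gamma''\). So \(\Gamma''\) is absorbing for \(H_\nu\), and \(\gamma_\nu\) eventually contains any fixed interior subarc of it.

**Definition.** A *lens* consists of an open ball \(U\), two distinct *marked points* \(a,b\) in its core, and two closed balls \(\bar B(z^\pm,2\rho)\subset U\setminus\{a,b\}\). A Hamiltonian *respects* the lens if every shortest arc from \(a\) to \(b\) meets one of the open balls \(B(z^\pm,\rho)\), and none meets both closed balls. Each such arc then has a type, \(+\) or \(-\). The lens is *balanced* if it is respected and both types occur.

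These properties depend only on \(H\) over \(U\). By (F2), the Hamiltonians respecting a lens form an open set for uniform convergence. Within that set, the existence of a shortest arc of a given type is a closed condition.

**Theorem 4.** *Let \(\Gamma\) be absorbing for \(H\in\mathcal H\), and let \(U\) be a ball centered at an interior point of \(\Gamma\). There are points \(a,b\), a subarc \(\Gamma_0\) of \(\Gamma\), and a neighborhood \(\mathcal Q\) of its pair of ends with the following property.*

*Arbitrarily near \(H\) in norm there is \(\tilde H\in\mathcal H\), equal to \(H\) outside \(U\), that balances a lens with ball \(U\) and marked points \(a,b\). For any member of \(\mathcal H\) that agrees with \(\tilde H\) over \(U\), every shortest arc with ends in \(\mathcal Q\) is pinned at \(a\) and \(b\).*

**Proof.** Take \(\Gamma_0\) in the core of \(U\), and distinct interior points \(a,b\) of \(\Gamma_0\). Choose \(\mathcal Q\) compact, consisting of pairs of distinct points in the core, and so small that every \(H\)-shortest arc with ends in \(\mathcal Q\) is pinned at \(a\) and \(b\). This property depends only on the Hamiltonian over \(U\).

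We make three successive changes, each compactly supported in \(U\setminus\{a,b\}\). By (F2) and (F4), each can be taken so small that this property persists. We keep the name \(H\) throughout.

First, use a cutoff and a smooth approximation to make \(H\) smooth near the sphere about \(a\) of radius \(|a-b|/2\).

Second, let \(\gamma\) be a shortest arc from \(a\) to \(b\), of length \(d\). Take a smooth normal field \(V\), compactly supported along a part of \(\gamma\) in the smooth region, with \(|V|=1\) on a subarc \(\gamma_1\). The arc \(\gamma+hV\) has length at most \(d+Ch^2\). For small \(h\), the displaced copy of \(\gamma_1\) is at distance at least \(h/2\) from \(\gamma\).

Choose a smooth \(\varphi\ge0\), equal to 1 on this copy and supported within \(h/4\) of it, with \(|\nabla^k\varphi|\le Ch^{-k}\) for \(k\le2\). Put
\[
H_t=(1+th^2\varphi)H,\qquad0\le t\le t_1.
\]
For a large \(t_1\) independent of \(h\), we have \(d_{H_{t_1}}(a,b)<d\) when \(h\) is small. Also \(\|H_t-H\|\to0\) uniformly in \(t\) as \(h\to0\), because \(\omega(h)/h\to\infty\).

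Let \(t_*\) be the largest \(t\) with \(d_{H_t}(a,b)=d\). For \(t>t_*\), every shortest arc from \(a\) to \(b\) meets \(\operatorname{supp}\varphi\). By (F2), so does some shortest arc for \(t=t_*\). The arc \(\gamma\) is also shortest for \(t=t_*\), and it misses \(\operatorname{supp}\varphi\). Replacing \(H\) by \(H_{t_*}\), we have two distinct shortest arcs \(\gamma^\pm\) from \(a\) to \(b\).

Third, parametrize these arcs by length and choose \(t_0\) so that the points \(z^\pm=\gamma^\pm(t_0)\) differ. The positions at time \(t_0\) of all shortest arcs from \(a\) to \(b\) form a compact set \(Z\subset U\setminus\{a,b\}\). Each such arc meets \(Z\) only once.

Take a smooth \(\psi\ge0\), compactly supported in \(U\setminus\{a,b\}\), that vanishes on \(\gamma^\pm\) and is positive on \(Z\setminus\{z^+,z^-\}\). Multiply \(H\) by \(1-t\psi\), with \(t>0\) small. The arcs \(\gamma^\pm\) remain shortest, and every shortest arc from \(a\) to \(b\) now passes through exactly one of \(z^\pm\). By compactness, a small \(\rho\) gives a balanced lens. \(\square\)

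Later perturbations will disturb the balance, so we need a way to restore it. Consider lenses numbered \(1,\dots,N\). A system of *walls* consists of smooth functions \(\psi_i\ge0\) such that:

- \(\psi_i\) is supported in \(B(z_i^+,2\rho_i)\);
- \(\psi_i\) vanishes on \(U_j\) for \(j>i\), and near all marked points;
- every arc from \(a_i\) to \(B(z_i^+,\rho_i)\) meets \(\{\psi_i>0\}\).

**Theorem 5.** *Suppose that \(H\in\mathcal H\) balances these lenses and that \((\psi_i)\) is a system of walls. Let \(H_\nu\in\mathcal H\) converge uniformly to \(H\), with \(\sup_\nu\|H_\nu-|p|\|<\varepsilon_0\). Then there are numbers \(t_{i\nu}\to0\) such that*
\[
H_\nu^*=H_\nu\prod_{i=1}^N(1+t_{i\nu}\psi_i)
\]
*balances all the lenses for large \(\nu\).*

**Proof.** Consider lens \(N\), put \(d=d_H(a_N,b_N)\), and fix a small \(t>0\).

For \((1+t\psi_N)H\), some arc of type \(+\) has length less than \(d\). Arcs of type \(-\) miss \(\operatorname{supp}\psi_N\) and have length at least \(d\). So only type \(+\) occurs among the shortest arcs. For \((1-t\psi_N)H\), arcs of type \(+\) have length greater than \(d\), while some arc of type \(-\) has length \(d\). So only type \(-\) occurs.

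For large \(\nu\), both statements hold with \(H_\nu\) in place of \(H\), and \((1+t'\psi_N)H_\nu\) respects the lens for all \(|t'|\le t\). The parameters \(t'\) at which each type occurs form two nonempty closed sets covering \([-t,t]\). These sets must meet. Since \(t\) is arbitrarily small, we obtain \(t_{N\nu}\to0\).

The corrected sequence still converges uniformly to \(H\). Repeat the argument for \(i=N-1,\dots,1\). The correction for lens \(i\) does not affect any lens \(j>i\), because \(\psi_i=0\) on \(U_j\). \(\square\)

## 8. An Inclusion Without Unique Shortest Arcs

We can now prove the main result.

**Theorem 6.** *Let \(n\ge2\) and \(0<\varepsilon_0\le1/10\), and let \(\omega\) be a modulus with \(\int_0^1dr/\omega(r)<\infty\). There is a Hamiltonian satisfying (A) for which any two distinct points of \(\mathbb R^n\) are joined by continuum many shortest arcs.*

**Proof.** Let \(s_k\) be the coordinate function whose index is congruent to \(k\) modulo \(n\), and put
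\[
\mathcal P_k=\{(x_0,x_1):|x_0|\le k,\ |x_1|\le k,\ s_k(x_1)-s_k(x_0)\ge1/k\}.
\]
Every pair of distinct points belongs, in one of its two orders, to some \(\mathcal P_k\).

Starting from \(H^0=|p|\) and no lenses, we construct \(H^k\in\mathcal H\) and a growing list of lenses \(1,\dots,N_k\) such that:

(i) \(H^k\) balances all these lenses.

(ii) For each \(i\), some sphere \(\Sigma_i\) about \(z_i^+\), with radius in \((\rho_i,2\rho_i)\), misses \(\bar U_j\) for \(i<j\le N_k\).

(iii) For each \(l\le k\), every \(H^k\)-shortest arc with ends in \(\mathcal P_l\) is pinned at both \(a_i\) and \(b_i\) for some \(i\le N_l\).

The radii allowed in (ii) form an open set, so the spheres can be chosen to miss any given finite set. In particular, walls exist: take \(\psi_i\) positive on \(\Sigma_i\) and supported close to it.

Suppose that \(H\) has these properties at stage \(k\). Let \(H_\nu\) be as in Theorem 5, with \(H_\nu=H\) over a fixed neighborhood of the marked points. By Theorem 5, (F2), and (F4), the Hamiltonian \(H_\nu^*\) has the same properties for large \(\nu\). Also \(\|H_\nu^*-H_\nu\|\to0\). We call the passage from \(H_\nu\) to \(H_\nu^*\) a *repair*.

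Stage \(k+1\) consists of three changes. Each is arbitrarily small in norm and is followed by a repair. Write \(s=s_{k+1}\).

*Smoothing.* Surround the marked points by closed balls that miss the spheres \(\Sigma_i\) and have total diameter less than \(1/(k+1)\). Let \(\Delta\) be their union. Using smooth approximations and a fixed cutoff that vanishes near the marked points, make \(H\) smooth outside \(\Delta\). The repair preserves this smoothness.

*Absorbing arcs.* Shortest arcs now have bounded curvature near each \(\Sigma_i\). Cover \(\Sigma_i\) by finitely many open balls, so small that their boundary spheres contain no shortest arc. We also require their closures to lie in \(B(z_i^+,2\rho_i)\) and to miss \(\Delta\) and the sets \(\bar U_j\), \(j>i\). Let \(\Sigma_i'\) be the union of these boundary spheres. Every arc from \(a_i\) to \(B(z_i^+,\rho_i)\) meets \(\Sigma_i'\).

A shortest arc with ends in \(\mathcal P_{k+1}\) rises through an interval of values of \(s\) that are not attained on \(\Delta\). So it has a subarc outside \(\Delta\) on which \(s'>0\). The times at which this subarc meets \(\bigcup_i\Sigma_i'\) form a closed nowhere dense set. Hence it has a rising subarc that also misses \(\bigcup_i\Sigma_i'\).

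By (F2), there is a closed neighborhood \(\Delta'\) of \(\bigcup_i\Sigma_i'\) such that all these shortest arcs have rising subarcs in
\[
\Omega=\mathbb R^n\setminus(\Delta\cup\Delta').
\]
Choose walls \(\psi_i\) positive on \(\Sigma_i'\) and supported in \(\Delta'\). Apply Theorem 3, and repair with these walls. The repair changes nothing over \(\Omega\). So every shortest arc with ends in \(\mathcal P_{k+1}\) now contains an absorbing arc.

*New lenses.* If a shortest arc contains an absorbing arc, then all nearby shortest arcs contain a fixed interior subarc of the latter. By (F2), there are finitely many absorbing arcs such that every shortest arc with ends in \(\mathcal P_{k+1}\) contains one of them.

Choose distinct unmarked interior points on these arcs, and adjust the spheres \(\Sigma_i\) to miss them. About these points take balls with disjoint closures that miss the spheres and the old marked points. Apply Theorem 4 in each ball, with perturbations tending to zero. Repair the old lenses with walls that vanish on the new balls.

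The new lenses remain balanced, and (ii) holds for the enlarged list. The sets \(\mathcal Q\) of Theorem 4 do not depend on the size of the perturbations. By (F2), once these are small, every shortest arc with ends in \(\mathcal P_{k+1}\) has a subarc whose ends, in some order, lie in one of the sets \(\mathcal Q\). It is therefore pinned at both marked points of a new lens. This gives (iii) and completes the stage.

We take the increments \(\|H^{k+1}-H^k\|\) so small that \(H^k\) converges to some \(H\in\mathcal H\) that respects every lens. This is possible because respecting finitely many lenses is an open condition. Both types persist in the limit, so \(H\) balances every lens.

Let \((x_0,x_1)\in\mathcal P_l\). For each \(k\ge l\), take an \(H^k\)-shortest arc from \(x_0\) to \(x_1\). By (iii), infinitely many of these arcs pass through the same pair \(a_i,b_i\). By (F2), so does an \(H\)-shortest arc from \(x_0\) to \(x_1\). Its part between \(a_i\) and \(b_i\) may be chosen of either type. Thus any two distinct points are joined by at least two shortest arcs.

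Finally, take countably many disjoint subarcs of a shortest arc. Each can be kept or replaced independently of the others, which gives continuum many shortest arcs with the same ends (compare [1]). \(\square\)

## 9. Application to Optimal Control Problems

**Theorem 7.** *Let \(F\) be the multifunction given by Theorem 6. For any \(T>0\) and \(C_0\), every tube about a trajectory of \((D)\) contains continuum many trajectories with the same initial and terminal points. Consequently no trajectory is proper, even after \(F\) is restricted to a tube. For any \(g\) and \(C_1\), problem \((P_D)\) has no strict local solution.*

**Proof.** Let \(x\) be a trajectory, and let \(0\le t_1<t_2\le T\). If \(d_H(x(t_1),x(t_2))=t_2-t_1\), Theorem 6 supplies a different trajectory on \([t_1,t_2]\) with the same ends. If the distance is smaller, we can follow a shortest route and spend the remaining time resting or making small excursions. This again gives a different trajectory.

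Make such replacements independently on countably many disjoint short intervals. Since \(F\) is bounded, the resulting trajectories stay in the given tube. They all have the same cost as \(x\) and satisfy the same endpoint constraints. \(\square\)

For this inclusion, no choice of cost, endpoint sets, or horizon makes [13, Theorem 2] directly applicable. No sufficient condition that implies strict local optimality can be satisfied either. By Theorem 1, proper trajectories do exist under (A) whenever \(\omega\) satisfies (O), so the threshold is exact among concave moduli.

**Remark.** Our example concerns the properness hypothesis of [13, Theorem 2] and does not contradict that theorem. We do not claim that it satisfies the quadratic distance hypothesis (H3) of [13], which plays no part in the definition of properness or in the proof of the normal cone estimate.

## References

1. A. Banaji, Metric spaces where geodesics are never unique, arXiv:2209.00598.
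2. A. Bressan, M. Mazzola, and K. T. Nguyen, Generic uniqueness and conjugate points for optimal control problems, arXiv:2501.10572.
3. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
4. W. F. Osgood, Beweis der Existenz einer Lösung der Differentialgleichung \(dy/dx=f(x,y)\) ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung, Monatsh. Math. Phys. 9 (1898), 331–345.
5. D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd edn., Springer, Berlin, 1983.
6. E. Gwynne and J. Miller, Confluence of geodesics in Liouville quantum gravity for \(\gamma\in(0,2)\), arXiv:1905.00381.
7. P. Hartman, *Ordinary Differential Equations*, Wiley, New York, 1964.
8. P. Hartman and A. Wintner, On the problems of geodesics in the small, Amer. J. Math. 73 (1951), 132–148.
9. M. Lavrentieff, Sur une équation différentielle du premier ordre, Math. Z. 23 (1925), 197–209.
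10. E. Minguzzi, Convex neighborhoods for Lipschitz connections and sprays, Monatsh. Math. 177 (2015), 569–625.
11. C. Sämann and R. Steinbauer, On geodesics in low regularity, arXiv:1710.10887.
12. J. L. Vázquez, A strong maximum principle for some quasilinear elliptic equations, Appl. Math. Optim. 12 (1984), 191–202.
13. H. Zheng, Second-order necessary conditions for differential inclusion problems, Appl. Math. Optim. 30 (1994), 1–14.
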